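# A short proof of linear storage capacity for the Blume–Emery–Griffiths neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Blume–Emery–Griffiths (BEG) neural network at zero temperature, with $N$ neurons and i.i.d. symmetric ternary patterns of fixed activity $p\in(0,1)$. Löwe and Vermet (2005) showed that if there are at most $\alpha_c(p)N$ patterns, then almost surely, for large $N$, each of them is surrounded by an energy barrier of order $N$. We give a short, self-contained proof of this theorem, with explicit but small constants. It rests on one exponential moment bound, obtained from Hoeffding's inequality. The same bound gives their lower bound of order $N/\log N$ on the number of patterns that can be stored as fixed points, with the same constants.

Mathematics Subject Classification: 82C32, 82B44, 60K35

## 1. Introduction

There are two classical ways to measure the memory of the Hopfield model [Ho82]. If the patterns must be exact fixed points of the dynamics, $N$ neurons store of the order of $N/\log N$ random patterns [MPRV87]. If small errors are allowed, they store a number proportional to $N$. The second statement was predicted in [AGS87] and proved by Newman [N88], who showed that every pattern is enclosed by an energy barrier. Newman's constant was improved in [L97, T98]. Related convergence results are in [KP88], and a positive temperature version is in [BG97].

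The BEG network is an analogue with three states per neuron, where the state $0$ stands for inactivity. It was derived from a mutual information principle in [DK00] and studied by the replica method in [BV03]. Löwe and Vermet [LV05] established rigorous lower bounds for both notions of capacity. Later work treats fixed points for very sparse patterns [HL17], and the free energy and parallel recall [AABC26]. We know of no proof of the barrier theorem for this model other than the one in [LV05].

The purpose of this paper is to simplify that proof. In Newman's method, the energy change that an unrelated pattern contributes is written as a product of two sums. For binary spins these sums run over disjoint sets of sites, so they are independent. In the BEG model there are two products, and their four factors are dependent. In [LV05] this is handled by sorting the sites into five classes and expanding the products into 21 terms. These terms are then estimated by means of four rate functions and compared with a multinomial entropy.

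We leave the products unexpanded. At Hamming distance $\delta N$ from a pattern, each product has one factor of size $\sqrt{\delta N}$ and one of size $\sqrt N$, and this controls its tail whatever the dependence between the factors. Consequently, for small $M/N$, where $M$ is the number of patterns, the barrier fails at a given configuration with probability at most $e^{-c\sqrt\delta N}$. There are only about $e^{\delta\log(1/\delta)N}$ configurations to consider, so a union bound suffices. No cancellation between different patterns is needed.

The overall scheme, which separates signal from noise and combines the exponential Markov inequality with a union bound over a sphere, is Newman's. The factorisation of the energy difference is already in [LV05]. That a product of two possibly dependent sub-Gaussian variables is sub-exponential is a textbook fact [Ve18, section 2.7], and we prove the case we need. Our contribution is to show that this fact replaces the whole expansion and case analysis.

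Section 2 defines the model, section 3 states the results and section 4 proves them. Section 5 discusses the limits of the method.

## 2. The basic setup

Fix $p\in(0,1)$ and put $q=1-p$ and $L=1/(pq)$. The patterns $\xi^1,\dots,\xi^M\in\{-1,0,1\}^N$, where $M=M(N)$, have independent entries with

$$\mathbb P(\xi_i^\mu=0)=q,\qquad \mathbb P(\xi_i^\mu=1)=\mathbb P(\xi_i^\mu=-1)=\frac p2 .$$

We work with the normalised variables

$$u_i^\mu=\frac{\xi_i^\mu}{p},\qquad w_i^\mu=\frac{(\xi_i^\mu)^2-p}{pq}.$$

Both are centred and bounded in absolute value by $L$. Note that $w_i^\mu=1/p$ if $\xi_i^\mu\ne0$, and $w_i^\mu=-1/q$ otherwise.

### 2.1. The Blume–Emery–Griffiths network

The Hamiltonian on $\{-1,0,1\}^N$ is $H_N=\sum_{\mu=1}^M H^\mu$, where

$$H^\mu(\sigma)=-\frac1{2N}\sum_{i\ne j}\bigl(u_i^\mu u_j^\mu\,\sigma_i\sigma_j+w_i^\mu w_j^\mu\,\sigma_i^2\sigma_j^2\bigr).\tag{2.1}$$

This is the Hamiltonian (2.5) of [LV05]. The retrieval dynamics $T=(T_i)_{i\le N}$ is

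$$T_i(\sigma)=\operatorname{sgn}(h_i(\sigma))\,\mathbf 1\{|h_i(\sigma)|+\theta_i(\sigma)>0\},$$

with

$$h_i(\sigma)=\frac1N\sum_{\mu}\sum_{j\ne i}u_i^\mu u_j^\mu\sigma_j,\qquad \theta_i(\sigma)=\frac1N\sum_{\mu}\sum_{j\ne i}w_i^\mu w_j^\mu\sigma_j^2 .$$

As a function of the single spin $\sigma_i=s$, the energy is a constant minus $sh_i+s^2\theta_i$. If $s=0$ is its unique minimiser, then $|h_i|+\theta_i<0$. If $s=1$ or $s=-1$ is its unique minimiser, then $sh_i>0$ and $|h_i|+\theta_i>0$. In either case $T_i$ returns that minimiser. Thus

$$T\sigma=\sigma\quad\text{whenever every change of one spin of $\sigma$ strictly increases } H_N.\tag{2.2}$$

### 2.2. Two notions of storage

Let $S_d(\tau)$ be the set of configurations that differ from $\tau$ at exactly $d$ sites. A pattern $\xi^\nu$ is stored *exactly* if $T\xi^\nu=\xi^\nu$. It is stored *in Newman's sense*, with parameters $\delta,\varepsilon>0$, if

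$$H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N\qquad\text{for all }\sigma\in S_d(\xi^\nu).\tag{2.3}$$

Here $d=\lfloor\delta N\rfloor$. Any other choice of integers with $d/N\to\delta$ works equally well below.

## 3. Results

We begin with exact storage. The following is theorem 3.3 of [LV05].

**Theorem 3.1.** *Fix $p\in(0,1)$, let $M\le N/(\gamma\log N)$, and put*

$$\gamma^*(p)=\max\left\{\frac{2(1+q^2)}{p},\ \frac{p(1+q^2)}{2q^2}\right\}.$$

1. *If $\gamma>3\gamma^*(p)$, then almost surely, for all large $N$, all patterns are fixed points of $T$.*
2. *If $\gamma>2\gamma^*(p)$, then all patterns are fixed points with probability tending to one.*
3. *If $\gamma>\gamma^*(p)$, then any given pattern is a fixed point with probability tending to one.*

The main result is theorem 3.7 of [LV05], which we state with explicit constants.

**Theorem 3.2.** *Fix $p\in(0,1)$. Let $\delta\in(0,1/2)$ satisfy*

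$$\sqrt\delta\,\log\frac{2e}{\delta}\le\frac1{256L^2},\tag{3.1}$$

*as every sufficiently small $\delta$ does, and put*

$$\alpha_c=\frac{\sqrt\delta}{1000L^2},\qquad \varepsilon=\frac\delta9 .$$

*There is $\kappa>0$ such that, if $M\le\alpha_cN$ and $N$ is large, (2.3) holds for all $\nu\le M$ with probability at least $1-e^{-\kappa N}$. In particular,*

$$\mathbb P\left(\liminf_{N\to\infty}\ \bigcap_{\nu=1}^{M}\ \bigcap_{\sigma\in S_d(\xi^\nu)}\bigl\{H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N\bigr\}\right)=1 .$$

**Remark 3.3.** Under (2.3), a path that starts at $\xi^\nu$, changes one spin at a time and never increases the energy cannot reach $S_d(\xi^\nu)$. Hence $H_N$ has a local minimum at distance less than $d$ from $\xi^\nu$.

## 4. Proofs

The only concentration result we quote is Hoeffding's inequality [H63]: if $X_1,\dots,X_n$ are independent and centred with $|X_i|\le b$, then

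$$\mathbb P\bigl(|X_1+\dots+X_n|>x\bigr)\le2\exp\left(-\frac{x^2}{2nb^2}\right)\qquad(x\ge 0).\tag{4.1}$$

Write $\sigma^2=(\sigma_i^2)_{i\le N}$, and let $\sigma\in S_d(\tau)$. Adding and subtracting the terms $i=j$ in (2.1), and factoring the differences of squares, gives

$$H^\mu(\sigma)-H^\mu(\tau)=\frac{AB+CD}{2N}+R,\qquad |R|\le\frac{L^2d}{N}.\tag{4.2}$$

Here

$$A=\langle u^\mu,\tau-\sigma\rangle,\quad B=\langle u^\mu,\tau+\sigma\rangle,\quad C=\langle w^\mu,\tau^2-\sigma^2\rangle,\quad D=\langle w^\mu,\tau^2+\sigma^2\rangle,$$

and $R=\frac1{2N}\sum_i\bigl((u_i^\mu)^2+(w_i^\mu)^2\bigr)(\sigma_i^2-\tau_i^2)$.

In both proofs we fix $\nu$ and condition on $\xi:=\xi^\nu$. We write $K=\sum_i\xi_i^2$ for its number of active sites. For $\sigma\in S_d(\xi)$ we put $Z_\mu=H^\mu(\sigma)-H^\mu(\xi)$, so that $H_N(\sigma)-H_N(\xi)=\sum_\mu Z_\mu$.

*The signal* is $Z_\nu$. Take $\mu=\nu$ and $\tau=\xi$ in (4.2). Since $\langle u^\nu,\xi\rangle=\langle w^\nu,\xi^2\rangle=K/p$, we have

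$$B=\frac{2K}p-A,\qquad D=\frac{2K}p-C.\tag{4.3}$$

Only the $d$ changed sites contribute to $A$ and $C$, as follows.

| change $\xi_i\to\sigma_i$ | contribution to $A$ | contribution to $C$ |
|---|---|---|
| $\pm1\to0$ | $1/p$ | $1/p$ |
| $\pm1\to\mp1$ | $2/p$ | $0$ |
| $0\to\pm1$ | $0$ | $1/q$ |

*The noise* consists of the $Z_\mu$ with $\mu\ne\nu$. Given $\xi$, these variables are i.i.d., and lemma 4.1 at the end of this section gives

$$\mathbb E\bigl[e^{\lambda_d|Z_\mu|}\,\big|\,\xi\bigr]\le10,\qquad\text{where }\lambda_d=\frac1{16L^2}\sqrt{\frac Nd}.\tag{4.4}$$

The two proofs below can be read independently of each other.

**Proof of theorem 3.1.** By (4.1), $|K-pN|\le N^{2/3}$ outside an event of probability at most $2\exp(-N^{1/3}/2)$. Fix such a $\xi$, and let $\sigma\in S_1(\xi)$ differ from $\xi$ at the site $i$. Expectations are conditional on $\xi$, and all error terms are uniform in $\xi$ and $\sigma$.

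By (4.2) and (4.3), $Z_\nu=m+o(1)$, where $m=A+C$ equals $2/p$, $2/p$ and $1/q$ in the three rows of the table. For $\mu\ne\nu$, (2.1) gives

$$Z_\mu=\frac1N\sum_{j\ne i}\bigl(a\,\xi_j\,u_i^\mu u_j^\mu+b\,\xi_j^2\,w_i^\mu w_j^\mu\bigr),\qquad a=\xi_i-\sigma_i,\quad b=\xi_i^2-\sigma_i^2 .$$

We have $\mathbb E(u_j^\mu)^2=1/p$, $\mathbb E(w_j^\mu)^2=1/(pq)$ and $\mathbb E\,u_j^\mu w_j^\mu=0$. The products $u_i^\mu u_j^\mu$ and $w_i^\mu w_j^\mu$, $j\neq i$, are therefore centred and pairwise orthogonal. Hence

$$\mathbb EZ_\mu=0,\qquad \mathbb EZ_\mu^2=\frac{v+o(1)}N,\qquad\text{where } v=\frac{a^2+b^2/q^2}{p}.$$

In the three rows of the table, $2v/m^2$ equals

$$\frac{p(1+q^2)}{2q^2},\qquad 2p,\qquad \frac{2(1+q^2)}p,$$

respectively. The second value is smaller than the third, so $2v/m^2\le\gamma^*(p)$ in all cases.

For $0\le t\le\lambda_1$, expand the exponential and bound the terms of order at least three by (4.4):

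$$\mathbb Ee^{-tZ_\mu}\le1+\frac{t^2}2\,\mathbb EZ_\mu^2+10\Bigl(\frac t{\lambda_1}\Bigr)^3 .$$

Take $t=(\gamma m/v)\log N$, which is below $\lambda_1$ for large $N$. Markov's inequality and $1+x\le e^x$ yield

$$\mathbb P\bigl(H_N(\sigma)\le H_N(\xi)\,\big|\,\xi\bigr)\le\exp\left(-tm+\frac{t^2v}{2\gamma\log N}+o(\log N)\right)\le N^{-\gamma/\gamma^*(p)+o(1)} .$$

There are $2N$ choices of $\sigma$, so (2.2) gives

$$\mathbb P(T\xi^\nu\ne\xi^\nu)\le N^{1-\gamma/\gamma^*(p)+o(1)}.$$

This proves (3). Summing over the patterns raises the exponent by at most one, which proves (2). If $\gamma>3\gamma^*(p)$, the resulting bound is summable in $N$, and (1) follows from the Borel–Cantelli lemma. $\square$

**Proof of theorem 3.2.** Condition (3.1) implies $\delta<1/(4L)$. Let $N\ge4L^2$ be so large that $1\le d\le N/(4L)$ and $d/8\ge\varepsilon N$. By (4.1), $K\ge3pN/4$ outside an event of probability at most $2e^{-p^2N/32}$. Fix such a $\xi$, and let $\sigma\in S_d(\xi)$.

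The table shows that $0\le A,C\le2Ld$ and $A+C\ge d$. By (4.3), both $B$ and $D$ are at least $3N/2-2Ld\ge N$. Hence (4.2) gives

$$Z_\nu\ge\frac d2-\frac{L^2d}N\ge\frac d4 .$$

So $H_N(\sigma)<H_N(\xi)+\varepsilon N$ forces $\sum_{\mu\ne\nu}|Z_\mu|>d/8$. By Markov's inequality and (4.4),

$$\mathbb P\Bigl(\sum_{\mu\ne\nu}|Z_\mu|>\frac d8\,\Big|\,\xi\Bigr)\le10^M e^{-\lambda_dd/8}=10^M\exp\left(-\frac{\sqrt{dN}}{128L^2}\right).$$

The sphere $S_d(\xi)$ has $2^d\binom Nd\le(2eN/d)^d$ elements. Summing over $\sigma$ and $\nu$, we find that (2.3) fails for some pattern with probability at most

$$2Me^{-p^2N/32}+M\exp\left(N\left[\alpha_c\log10+\delta\log\frac{2e}\delta-\frac{\sqrt\delta}{128L^2}+o(1)\right]\right).$$

By (3.1) and the choice of $\alpha_c$, the constant in the square brackets is at most

$$\frac{\sqrt\delta}{L^2}\left(\frac{\log10}{1000}+\frac1{256}-\frac1{128}\right)<0 .$$

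Since $M\le N$, the failure probability is exponentially small. The Borel–Cantelli lemma gives the almost sure statement. $\square$

It remains to establish (4.4). For $\mu\ne\nu$ the pattern $\xi^\mu$ is independent of $\xi$, so it suffices to consider deterministic configurations.

**Lemma 4.1.** *Let $\sigma,\tau\in\{-1,0,1\}^N$ be deterministic and differ at exactly $d\ge1$ sites. Then, for every $\mu$,*

$$\mathbb E\exp\bigl(\lambda_d\,|H^\mu(\sigma)-H^\mu(\tau)|\bigr)\le10 .$$

**Proof of lemma 4.1.** Each of $A,B,C,D$ in (4.2) is a sum of independent centred variables bounded by $2L$. The sums $A$ and $C$ have $d$ terms, while $B$ and $D$ have $N$ terms. By (4.1), for $t>0$, each of the four inequalities

$$|A|,\,|C|\le4L\sqrt{dt},\qquad |B|,\,|D|\le4L\sqrt{Nt}$$

fails with probability at most $2e^{-2t}$. When all four hold,

$$Y:=\lambda_d\,\frac{|AB+CD|}{2N}\le\lambda_d\cdot16L^2t\sqrt{\frac dN}=t .$$

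Thus $\mathbb P(Y>t)\le8e^{-2t}$, and

$$\mathbb Ee^Y=1+\int_0^\infty e^t\,\mathbb P(Y>t)\,\mathrm dt\le9 .$$

Finally, $\lambda_d|R|\le1/16$ and $9e^{1/16}<10$. $\square$

## 5. Concluding remarks

We have derived both capacity bounds of [LV05] for the BEG network from a single estimate, used at distance $1$ and at distance $\delta N$. For theorem 3.2 it is enough that the typical noise from one pattern has size $\sqrt\delta$, and that $\sqrt\delta$ dominates the entropy $\delta\log(1/\delta)$. This is why the proof needs no optimised rate function and no independence among the four factors.

The theorem in [LV05] asserts that some $\alpha_c>0$ exists. The explicit value obtained here is far below the replica predictions of [BV03], and a realistic value would require the cancellations that we discard. All our statements are lower bounds on the capacity, for fixed $p$. We have not revisited the results of [LV05] on the simple threshold network or on one-step error correction.

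## References

[AABC26] Albanese L, Alessandrelli A, Barra A and Cirillo E N M 2026 Serial vs parallel recall in the Blume-Every-Griffiths neural networks, arXiv:2601.07777

[AGS87] Amit D J, Gutfreund H and Sompolinsky H 1987 Statistical mechanics of neural networks near saturation *Ann. Phys.* **173** 30–67

[BV03] Bollé D and Verbeiren T 2003 Thermodynamics of fully connected Blume–Emery–Griffiths neural networks *J. Phys. A: Math. Gen.* **36** 295–305

[BG97] Bovier A and Gayrard V 1997 The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution *Probab. Theory Rel. Fields* **107** 61–98

[DK00] Carreta Dominguez D R and Korutcheva E 2000 Three-state neural network: from mutual information to the Hamiltonian *Phys. Rev.* E **62** 2620–8

[HL17] Heusel J and Löwe M 2017 The sparse Blume–Emery–Griffiths model of associative memories, arXiv:1711.08626

[H63] Hoeffding W 1963 Probability inequalities for sums of bounded random variables *J. Am. Stat. Assoc.* **58** 13–30

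[Ho82] Hopfield J J 1982 Neural networks and physical systems with emergent collective computational abilities *Proc. Natl Acad. Sci. USA* **79** 2554–8

[KP88] Komlós J and Paturi R 1988 Convergence results in an associative memory model *Neural Netw.* **1** 239–50

[L97] Loukianova D 1997 Lower bounds on the restitution error in the Hopfield model *Probab. Theory Rel. Fields* **107** 161–76

[LV05] Löwe M and Vermet F 2005 The storage capacity of the Blume–Emery–Griffiths neural network *J. Phys. A: Math. Gen.* **38** 3483–503

[MPRV87] McEliece R, Posner E, Rodemich E and Venkatesh S 1987 The capacity of the Hopfield associative memory *IEEE Trans. Inf. Theory* **33** 461–82

[N88] Newman C 1988 Memory capacity in neural network models: rigorous lower bounds *Neural Netw.* **1** 223–38

[T98] Talagrand M 1998 Rigorous results for the Hopfield model with many patterns *Probab. Theory Rel. Fields* **110** 177–276

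[Ve18] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)
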